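\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\X{\mathcal{X}}
\def\I#1{{\mathbf{1}}_{#1}}
\DeclareMathOperator{\tr}{tr}
\title{A Determinantal Inequality for the Sum of\\ Independent Bounded Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We bound the probability that a sum of independent positive semidefinite
contractions is again a contraction, using only its expectation and the rank of
the summands. In one dimension we recover an inequality of Dance, and in higher
dimensions we gain an exponential factor over Hoeffding-type bounds. For summands
of rank one, the bound is optimal in every dimension and for every value of the
expectation.
\end{abstract}

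\section{Introduction}
Sample covariance matrices and random graph Laplacians are sums of independent
positive semidefinite matrices of low rank. For a sum $S$ of independent
\emph{numbers} in $[0,1]$, Dance~\cite{Dance} proved that
$\P(S\le1)\le\phi(\E S)$, where
\begin{align}
\phi(\lambda):=\begin{cases}
1 & \text{if } 0\le\lambda\le1\\
\max\{1+\lambda,e\}\,e^{-\lambda} & \text{if } \lambda>1,
\end{cases}
\end{align}
and that no smaller function will do. His threshold equals the bound on the
summands, so he is asking how often a sum of contractions is a contraction. That
question also makes sense for matrices, and we answer it as follows.

Write $\preceq$ for the semidefinite order, and let $\X_r$ be the set of Hermitian
$d\times d$ matrices $X$ with $0\preceq X\preceq I$ and rank at most $r$.

\begin{theorem}\label{main}
Let $X_1,\dots,X_n$ be independent random matrices in $\X_r$, whose sum $S$ has
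expectation $\Lambda$ with eigenvalues $\lambda_1,\dots,\lambda_d$. Then
\begin{align}\label{bound}
\P(S\preceq I)\le\bigl(\det\phi(\Lambda)\bigr)^{1/r}
=\prod_{j=1}^d\phi(\lambda_j)^{1/r}.
\end{align}
\end{theorem}

In particular, if $r=1$ and $\Lambda\succeq(e-1)I$, then
\begin{align*}
\P(S\preceq I)\le\det(I+\Lambda)\,e^{-\tr\Lambda}.
\end{align*}
When the $X_i$ are diagonal, each with a fixed set of at most $r$ possible nonzero
entries, (\ref{bound}) follows from Dance's result and Finner's version of
H\"older's inequality~\cite{Finner}. Theorem~\ref{main} says that summands which
do not commute can do no better.

To compare with earlier bounds, take $r=1$ and $\Lambda=\lambda I$ with
$\lambda>1$. The matrix Chernoff inequalities of Ahlswede and Winter~\cite{AW} and
Tropp~\cite{Tropp}, in the form given by Gittens and Tropp~\cite{GT} for each
eigenvalue, yield $\P(S\preceq I)\le\lambda e^{1-\lambda}$, which does not
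decrease with $d$. (Gao, Zhang and Zhang~\cite{GZZ} also study the lower tail of
the largest eigenvalue by Laplace transforms.) It is better to apply Hoeffding's
inequality~\cite{Hoeffding} to the trace, which gives
\begin{align}\label{trace}
\P(S\preceq I)\le\P(\tr S\le d)\le\bigl(\lambda e^{1-\lambda}\bigr)^d.
\end{align}
Sharper scalar inequalities, such as those of Bentkus~\cite{Bentkus} and
Pinelis~\cite{Pinelis}, cannot lower the base of this exponential. Indeed, $\tr S$
may be arbitrarily close in law to a Poisson variable with mean $d\lambda$, and
such a variable is at most $d$ with probability
$(\lambda e^{1-\lambda})^{d+o(d)}$. Theorem~\ref{main} improves on (\ref{trace})
by the factor
\begin{align*}
\left(\frac{e\lambda}{\max\{1+\lambda,e\}}\right)^d,
\end{align*}
which is about $1.81^d$ at $\lambda=2$ and tends to $e^d$ as $\lambda\to\infty$.

For $r=1$, no further improvement in terms of $\Lambda$ is possible. Given any
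$\Lambda\succeq0$, with orthonormal eigenvectors $\xi_j$, put
$S=\sum_jS_j\,\xi_j\xi_j^*$, where the $S_j$ are Dance's extremal sums, taken
independent:
\begin{align*}
S_j\sim\begin{cases}
\lambda_j & \text{if } \lambda_j\le1\\
1+\mathrm{binomial}\bigl(\frac{\lambda_j-1}{m},m\bigr) & \text{if } 1<\lambda_j\le e-1\\
\mathrm{binomial}\bigl(\frac{\lambda_j}{m},m\bigr) & \text{if } \lambda_j>e-1.
\end{cases}
\end{align*}
Then $S$ is a sum of independent elements of $\X_1$, its expectation is $\Lambda$,
and $\P(S\preceq I)\to\det\phi(\Lambda)$ as $m\to\infty$. Using projections of
rank $r$ instead of $\xi_j\xi_j^*$ shows that (\ref{bound}) is also optimal for
general $r$, whenever $r$ divides the multiplicity of every eigenvalue exceeding
$1$. Here the number of summands is unrestricted. Dance also found the best scalar
bound for each fixed $n$, and we do not extend that refinement.

\section{Proof of Theorem~\ref{main}}
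Dance reduces to two-point laws and then merges small summands. Neither step is
available to us, since the expectation is now a matrix and merging raises the
rank. Instead, we deform the law of each summand into a measure of small total
mass, in such a way that the mass of the event $\{S\preceq I\}$ changes slowly.
The idea of bounding the logarithmic derivative of a partition function by local
constraints comes from the occupancy method of Davies, Jenssen, Perkins and
Roberts~\cite{DJPR}.

Lemmas~\ref{lemF} and~\ref{lemScalar} collect scalar facts, and
Lemma~\ref{lemMatrix} is where the rank enters. Lemma~\ref{lemPair} constructs the
deformation for a pair of values, and Lemma~\ref{lemPath} averages it over pairs.
Throughout, we write $y_+:=\max\{y,0\}$ and
\begin{align*}
f(y):=\sqrt{\frac{y}{e^y-1}},\qquad
\mu(y):=\frac1{1-e^{-y}}-\frac1y,\qquad
\psi(y):=e^{-y}-1+y.
\end{align*}

\begin{lemma}\label{lemF}
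On $(0,\infty)$, the function $\mu$ is increasing, and $f$ is decreasing and
convex.
\end{lemma}

\begin{proof}
We have $\mu(0+)=1/2$ and $\mu'(2z)=(z^{-2}-\sinh^{-2}z)/4$. The bounds
$z<\sinh z\le ze^{z^2/6}$ give $0<\mu'\le1/12$, and hence $\mu\ge1/2$. Therefore
$f'=-\mu f/2<0$ and $f''=(\mu^2/4-\mu'/2)f\ge(1/16-1/24)f>0$.
\end{proof}

\begin{lemma}\label{lemScalar}
Let $0\le a\le b\le1$ with $b>0$, and put $B(t):=e^{-bt}+e^{-at}-1$. Then
\begin{align}
e^{-a}\psi(b-a)&\le\left(1-\frac ab\right)^2\left(1-\frac a2\right)\psi(b),
\label{s1}\\
\int_0^1(1-a)^{-t}B(t)_+\,dt&\ge\left(1-\frac a2\right)\int_0^1e^{-bt}\,dt
\qquad\text{if } a<1.\label{s2}
\end{align}
Also, if $Y,Y'$ are independent and identically distributed in $[0,1]$, then
\begin{align}\label{s3}
\E\left[e^{-\min\{Y,Y'\}}\left(1-\frac{|Y-Y'|}2\right)\right]\le e^{-\E Y}.
\end{align}
\end{lemma}

\begin{proof}
First, as $\psi(y)=y^2\int_0^1(1-s)e^{-ys}\,ds$, inequality (\ref{s1}) follows from
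\begin{align*}
\int_0^1(1-s)e^{-bs-a(1-s)}\,ds\le\left(1-\frac a2\right)\frac{\psi(b)}{b^2}.
\end{align*}
The left side is convex in $a$, the right side is affine, and they agree at $a=0$.
So it is enough to check $a=b$, where the claim is
\begin{align*}
0\le(2-b)\psi(b)-b^2e^{-b}=(1-b)\bigl((2+b)e^{-b}-(2-b)\bigr).
\end{align*}
This holds because $\log\frac{2+b}{2-b}\ge b$.

Second, put $A(t):=e^{at}B(t)=1-e^{at}(1-e^{-bt})$, so that $A(t)\ge2-e^t$. Since
$(1-a)^{-t}\ge e^{at}(1+a^2t/2)$, the left side of (\ref{s2}) is at least
\begin{align*}
\int_0^1A(t)\,dt+\frac{a^2}2\int_0^{\log2}t(2-e^t)\,dt
=\int_0^1A(t)\,dt+\frac{a^2}2(1-\log2)^2,
\end{align*}
and the last term is at least $0.047a^2$. Using $e^{at}-1\le at+a^2(e^t-1-t)$ and
$b\le1$, we get
\begin{align*}
\int_0^1\bigl(e^{-bt}-A(t)\bigr)\,dt&=\int_0^1(e^{at}-1)(1-e^{-bt})\,dt\\
&\le a\left(\frac2e-\frac12\right)+a^2\left(e-\frac32-\frac3e\right)
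\le0.236a+0.115a^2.
\end{align*}
So the left side of (\ref{s2}) is at least $\int_0^1e^{-bt}\,dt-0.304a$. This
proves (\ref{s2}), since $\frac12\int_0^1e^{-bt}\,dt\ge\frac12(1-e^{-1})>0.316$.

Third, integration by parts gives, for $0\le y\le y'$,
\begin{align*}
e^{-y}\left(1-\frac{y'-y}2\right)
=1-\frac{y+y'}2+\frac{yy'}2-\frac12\int_0^\infty e^{-s}(y-s)_+(y'-s)_+\,ds.
\end{align*}
The right side is symmetric in $y$ and $y'$. So, with $c:=\E Y$, the left side of
(\ref{s3}) equals
\begin{align*}
1-c+\frac{c^2}2-\frac12\int_0^\infty e^{-s}\bigl(\E(Y-s)_+\bigr)^2\,ds.
\end{align*}
By Jensen's inequality, $\E(Y-s)_+\ge(c-s)_+$. The identity with $y=y'=c$ now
gives (\ref{s3}).
\end{proof}

For $a,b\in[0,1]$ and $h\ge1$, define
\begin{align*}
K(a,b,h):=\frac{\bigl(bf(h)-af(1)\bigr)_+^2}{1-a},
\end{align*}
with the value $0$ if $a=1$. Since $bf(h)\le f(1)$, we have
$bf(h)-af(1)\le(1-a)bf(h)$, and so
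\begin{align}\label{Kzero}
K(a,b,h)\le K(0,b,h).
\end{align}
Now fix a Hermitian matrix $H\succeq I$ and put $C:=f(H)$, so that
$0\prec C\preceq f(1)I$. Let $\tau:=r^{-1}\tr$, which maps $\X_r$ into $[0,1]$.
For $U,V\in\X_r$ we write
\begin{align*}
h(V):=\frac{\tr HV}{\tr V}\ge1,\qquad K(U,V):=K\bigl(\tau(U),\tau(V),h(V)\bigr),
\end{align*}
with the convention $h(0):=1$.

\begin{lemma}\label{lemMatrix}
If $U,V\in\X_r$, $R\succeq U$ and $R\succeq V$, then
\begin{align*}
\tau\bigl(CVC(R-U)\bigr)\ge K(U,V).
\end{align*}
\end{lemma}

\begin{proof}
Let $a:=\tau(U)$, $b:=\tau(V)$ and $h:=h(V)$. The left side is nonnegative, so we
may assume that $bf(h)>af(1)$. For any matrix $M$, write
$\tilde M:=C^{1/2}MC^{1/2}$. The matrix $\tilde V$ has at most $r$ nonzero
eigenvalues $x_j\in(0,f(1)]$, with orthonormal eigenvectors $\zeta_j$. Put
\begin{align*}
u_j:=\min\{x_j,\zeta_j^*\tilde U\zeta_j\},\qquad
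\bar x:=\frac1r\sum_jx_j,\qquad \bar u:=\frac1r\sum_ju_j.
\end{align*}
Jensen's inequality in an eigenbasis of $H$, with Lemma~\ref{lemF}, gives
$\bar x=\tau(f(H)V)\ge bf(h)$. Also $\bar u\le\tau(CU)\le af(1)$. Thus
\begin{align}\label{order}
\bar u\le af(1)<bf(h)\le\bar x\le f(1).
\end{align}
The two assumptions on $R$ imply $\zeta_j^*(\tilde R-\tilde U)\zeta_j\ge x_j-u_j$.
By the Cauchy--Schwarz inequality,
\begin{align*}
\tau\bigl(CVC(R-U)\bigr)\ge\frac1r\sum_jx_j(x_j-u_j)
\ge\frac{(\bar x-\bar u)^2}{\frac1r\sum_j(1-u_j/x_j)}
\ge\frac{(\bar x-\bar u)^2}{1-\bar u/f(1)},
\end{align*}
where the last step uses that there are at most $r$ terms. On the range
$\bar u<\bar x\le f(1)$, the last expression increases with $\bar x$ and decreases
with $\bar u$. By (\ref{order}), it is at least $K(a,b,h)$.
\end{proof}

\begin{lemma}\label{lemPair}
Let $0\le a\le b\le1$ and $h\ge1$. There are a number $\beta\in[b,bh]$ and a
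bounded, piecewise continuous function $\kappa\ge0$ on $[0,1]$ such that the
continuous solutions of
\begin{align}\label{ode}
\theta'=\beta\theta+\kappa,\quad\eta'=a\eta+\kappa,\quad z'=-\kappa,\qquad
\theta(1)=\eta(1)=1,\quad z(1)=0
\end{align}
are nonnegative and satisfy, for $0\le t<1$,
\begin{gather}
\kappa(t)\le(1-a)^{1-t}K(a,b,h),\label{p1}\\
\theta(t)\ge(1-b)^{1-t},\qquad\eta(t)+z(t)\ge(1-a)^{1-t},\label{p2}\\
\theta(0)+\eta(0)+z(0)\le e^{-a}(2-b+a).\label{p3}
\end{gather}
\end{lemma}

\begin{proof}
Put $\Delta:=\theta(0)+\eta(0)+z(0)-(1-b)-e^{-a}$. Then (\ref{p3}) is equivalent to
\begin{align}\label{p3b}
\Delta\le\psi(b)-e^{-a}\psi(b-a),
\end{align}
whose right side is nonnegative because $\psi$ is increasing on $[0,\infty)$.

If $e^{-bh}\le1-b$, take $\beta:=-\log(1-b)$ and $\kappa:=0$. Then
$\theta(t)=(1-b)^{1-t}$, $\eta(t)=e^{-a(1-t)}$, $z=0$ and $\Delta=0$, so all the
claims hold.

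Otherwise $b>0$, and we take $\beta:=bh$. Define
\begin{align*}
p(y):=\frac{e^{-by}-1+b}{\int_0^1e^{-byt}\,dt},\qquad
\omega:=\frac{f(h)}{f(1)}\le1,\qquad x:=\frac a{b\omega}\ge a,
\end{align*}
noting that $p(h)>0$. We claim that
\begin{align}\label{pbound}
p(h)\le\omega^2p(1)\le b^2f(h)^2.
\end{align}
The second inequality holds because $p(1)=b^2\mu(b)\le b^2\mu(1)=b^2f(1)^2$. For
the first, $e^y(e^{-by}-1+b)$ has derivative $(1-b)e^y(e^{-by}-1)\le0$ in $y$,
while $(1-e^{-b})/(1-e^{-bh})$ has logarithmic derivative
$(f(b)^2-f(bh)^2)/b\ge0$ in $b$. Hence
\begin{align*}
\frac{p(h)}{p(1)}=\frac{e^{-bh}-1+b}{e^{-b}-1+b}\cdot\frac{h(1-e^{-b})}{1-e^{-bh}}
\le e^{1-h}\,\frac{h(1-e^{-1})}{1-e^{-h}}=\omega^2.
\end{align*}

With $B$ as in Lemma~\ref{lemScalar}, put $\kappa:=p(h)\rho$, where $\rho:=0$ if
$x\ge1$ and
\begin{align*}
\rho(t):=(1-x)^2(1-a)^{-t}\,\I{B(t)>0}\qquad\text{if } x<1.
\end{align*}
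As $x\ge a$, we have $0\le\rho\le1$. If $x<1$, then
$K(a,b,h)=b^2f(h)^2(1-x)^2/(1-a)$, so (\ref{p1}) follows from (\ref{pbound}).

Next, the solutions of (\ref{ode}) are $z(t)=\int_t^1\kappa(s)\,ds$ and
\begin{align*}
\theta(t)&=e^{-\beta(1-t)}\left(1-\int_t^1\kappa(s)e^{\beta(1-s)}\,ds\right),\\
\eta(t)&=e^{-a(1-t)}\left(1-\int_t^1\kappa(s)e^{a(1-s)}\,ds\right).
\end{align*}
Thus $\theta\ge\sigma$, where $\sigma$ solves $\sigma'=\beta\sigma+p(h)$ with
$\sigma(1)=1$. The definition of $p$ gives $\sigma(0)=1-b$, so $\sigma$ is
nonnegative and increasing. If $b<1$, then $(\log\sigma)'=\beta+p(h)/\sigma$ is
decreasing, so $\log\sigma$ is concave and $\sigma(t)\ge(1-b)^{1-t}$. If $b=1$,
this bound is trivial. Since $a\le\beta$ and $\theta\ge0$, we also have
$\eta\ge0$. Moreover $\eta(t)+z(t)\ge e^{-a(1-t)}$, which finishes the proof of
(\ref{p2}).

Finally, the same formulas give
\begin{align*}
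\Delta=p(h)\int_0^1\bigl((1-\rho(t))e^{-\beta t}+\rho(t)(1-e^{-at})\bigr)\,dt.
\end{align*}
The integrand is nonnegative, and replacing $\beta$ by $b$ can only increase it.
Using $p(h)\le\omega p(1)$ and then (\ref{s2}), we obtain
\begin{align*}
\Delta\le\omega p(1)\int_0^1\bigl(e^{-bt}-\rho(t)B(t)\bigr)\,dt\le\omega\psi(b)G(x),
\end{align*}
where $G(y):=1-(1-a/2)(1-y)_+^2$. The function $G$ is concave on $[0,\infty)$ and
$G(0)\ge0$, so $\omega G(x)\le G(\omega x)=G(a/b)$. Now (\ref{s1}) gives
(\ref{p3b}).
\end{proof}

\begin{lemma}\label{lemPath}
Let $X$ be a random element of $\X_r$ with finite support, and let $L:=\E X$.
There are nonnegative measures $m_t$, $0\le t\le1$, on a fixed finite subset of
$\X_r$, whose weights are Lipschitz in $t$, with the following properties.
\begin{enumerate}
\item[(i)] The measure $m_1$ is the law of $X$, and $m_0$ has total mass at most
$e^{-\tau(L)}$.
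\item[(ii)] For each Hermitian $R$, the set $F:=\{Y\in\X_r:Y\preceq R\}$
satisfies, for almost all $t$,
\begin{align}\label{local}
\frac{d}{dt}m_t(F)\le\int_F\tau\bigl(HY+CLC(R-Y)\bigr)\,m_t(dY).
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. Put $(U,V):=(X,X')$ if
$\tau(X)\le\tau(X')$, and $(U,V):=(X',X)$ otherwise. For each value of $(U,V)$,
apply Lemma~\ref{lemPair} with $a=\tau(U)$, $b=\tau(V)$ and $h=h(V)$, and define
\begin{align*}
m_t:=\tfrac12\,\E\bigl[\theta(t)\,\delta_V+\eta(t)\,\delta_U+z(t)\,\delta_0\bigr].
\end{align*}
Then $m_1$ is the law of $X$, and the bound on the mass of $m_0$ follows from
(\ref{p3}) and (\ref{s3}).

In (ii) we may assume that $0\in F$, since $F$ is otherwise empty. By (\ref{ode}),
\begin{align*}
\frac d{dt}m_t(F)=\tfrac12\,\E\bigl[\beta\theta\,\I{F}(V)+a\eta\,\I{F}(U)\bigr]
+\tfrac12\,\E\bigl[\kappa\,(\I{F}(U)+\I{F}(V)-1)\bigr].
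\end{align*}
As $\beta\le\tau(HV)$ and $a\le\tau(HU)$, the first term is at most
$\int_F\tau(HY)\,m_t(dY)$.

To bound the second term, define
\begin{align*}
\gamma(Y):=\I{F}(Y)\,\E\bigl[K(Y,X')\,\I{F}(X')\bigr]
\qquad\text{for fixed } Y\in\X_r.
\end{align*}
We have $\I{F}(U)+\I{F}(V)-1\le\I{F}(U)\I{F}(V)$, and $(U,V)$ is one of the two
orderings of $(X,X')$. So (\ref{p1}) shows that the second term is at most
\begin{align}\label{middle}
\tfrac12\,\E\bigl[(1-a)^{1-t}K(U,V)\,\I{F}(U)\I{F}(V)\bigr]
\le\E\bigl[(1-\tau(X))^{1-t}\gamma(X)\bigr].
\end{align}
Now $\gamma(U)\le\gamma(0)$ by (\ref{Kzero}). Using (\ref{p2}), the right side of
(\ref{middle}) equals
\begin{align*}
\tfrac12\,\E\bigl[(1-b)^{1-t}\gamma(V)+(1-a)^{1-t}\gamma(U)\bigr]
&\le\tfrac12\,\E\bigl[\theta\gamma(V)+\eta\gamma(U)+z\gamma(0)\bigr]\\
&=\int_F\gamma(Y)\,m_t(dY).
\end{align*}
Lastly, let $Y\in F$. Then $\tau(CX'C(R-Y))$ is always nonnegative, and by
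Lemma~\ref{lemMatrix} it is at least $K(Y,X')$ when $X'\in F$. Taking expectations
gives $\gamma(Y)\le\tau(CLC(R-Y))$, and (\ref{local}) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We make two reductions. First, we may assume that the $X_i$ have finite support.
Indeed, $\X_r$ is compact, so for each $\varepsilon>0$ there is a measurable map
$\pi:\X_r\to\X_r$ with finite range and $\|\pi(X)-X\|\le\varepsilon$. The matrices
$\pi(X_i)/(1+n\varepsilon)$ have sum at most $I$ whenever $S\preceq I$. The
expectation of their sum tends to $\Lambda$ as $\varepsilon\to0$, and $\phi$ is
continuous.

Second, we may assume that every eigenvalue of $\Lambda$ exceeds $1$. If none
does, there is nothing to prove. Otherwise, compress each $X_i$ to the span of the
eigenvectors whose eigenvalues exceed $1$. This preserves the hypotheses and
$\det\phi(\Lambda)$, and can only enlarge the event $\{S\preceq I\}$.

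Now let $H$ be the result of applying $\lambda\mapsto\log\max\{1+\lambda,e\}$ to
$\Lambda$. Then $H\succeq I$, and since $H$ commutes with $\Lambda$ and
$\Lambda\preceq e^H-I$,
\begin{align}\label{choice}
C\Lambda C=H(e^H-I)^{-1}\Lambda\preceq H.
\end{align}
Let $m_{i,t}$ be the measures that Lemma~\ref{lemPath} provides for $X_i$, and let
$M_t$ be their product. Put
\begin{align*}
\Omega:=\bigl\{(Y_1,\dots,Y_n)\in\X_r^n:T\preceq I\bigr\},\quad
\text{where } T:=\sum_{i=1}^nY_i,
\end{align*}
and let $Z(t):=M_t(\Omega)$. We differentiate the product one factor at a time,
and apply (\ref{local}) to the $i$th factor with $R=I-\sum_{j\ne i}Y_j$. For every
$i$ we have $R-Y_i=I-T$, which is positive semidefinite on $\Omega$. Summing over
$i$ and using (\ref{choice}) gives, for almost all $t$,
\begin{align*}
Z'(t)&\le\int_\Omega\tau\bigl(HT+C\Lambda C(I-T)\bigr)\,dM_t\\
&\le\int_\Omega\tau\bigl(HT+H(I-T)\bigr)\,dM_t=\tau(H)\,Z(t).
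\end{align*}
The function $Z$ is Lipschitz, and $Z(0)\le e^{-\tau(\Lambda)}$ by
Lemma~\ref{lemPath}(i). Therefore
\begin{align*}
\P(S\preceq I)=Z(1)\le e^{\tau(H)}Z(0)\le e^{\tau(H-\Lambda)}
=\bigl(\det\phi(\Lambda)\bigr)^{1/r}.
\end{align*}
\end{proof}

\section{Applications}
Dance used his inequality to bound an expectation in terms of a probability. The
following matrix analogue does not involve the dimension. Its left side is the
distance in trace norm from $\E S$ to the set of matrices below $I$.

\begin{corollary}\label{corMean}
Let $w=0.796812\dots$ be the positive root of $w=1-e^{-2w}$. In the setting of
Theorem~\ref{main},
\begin{align}\label{mean}
\tr(\E S-I)_+\le\frac rw\,\log\frac1{\P(S\preceq I)}.
\end{align}
For all $1\le r\le d$, the constant $r/w$ is the best possible.
\end{corollary}

\begin{proof}
By Theorem~\ref{main}, it suffices to show that
$\log\phi(\lambda)\le-w(\lambda-1)$ for $\lambda>1$. This is clear when
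$\phi(\lambda)=e^{1-\lambda}$. In the remaining case, the concave function
$\log(1+\lambda)-\lambda+w(\lambda-1)$ is largest at
$\lambda_0:=w/(1-w)=3.92\dots$, where its value is $-\log(1-w)-2w=0$.

For optimality, let the $X_i$ be a fixed projection of rank $r$ multiplied by
independent Bernoulli variables with mean $\lambda_0/n$. The left side of
(\ref{mean}) is $r(\lambda_0-1)$, and $\P(S\preceq I)\to e^{-w(\lambda_0-1)}$ as
$n\to\infty$.
\end{proof}

We also obtain a small-ball inequality for the operator norm, which needs no
moment, density or boundedness assumption.

\begin{corollary}\label{corNorm}
Let $A$ be a real or complex random matrix with independent columns
$v_1,\dots,v_n$. Then for every $s>0$,
\begin{align*}
\P(\|A\|\le s)\le\det\phi(\Lambda_s),\qquad\text{where }
\Lambda_s:=\sum_{i=1}^n\E\,\frac{v_iv_i^*}{\max\{s^2,|v_i|^2\}}.
\end{align*}
No smaller function of $\Lambda_s$ is an upper bound for all $n$.
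\end{corollary}

\begin{proof}
The matrices $X_i:=v_iv_i^*/\max\{s^2,|v_i|^2\}$ lie in $\X_1$, and their sum is
at most $AA^*/s^2$. So the bound follows from Theorem~\ref{main}. For optimality,
write the summands of the example in the introduction as $v_iv_i^*/s^2$.
\end{proof}

\end{document}
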